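# Sliced Wasserstein Polynomial Kernels of Finite Degree Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial kernel on a Euclidean domain is never universal, and the known universality results for Sliced Wasserstein kernels use features of all degrees. We show that the Sliced Wasserstein polynomial kernel of Kolouri, Zou and Rohde becomes universal at a finite degree on standardized distributions with $n$ atoms. On planar point clouds with no three points collinear, it is universal if and only if its degree is at least $2n-3$. For atoms in general position in $\mathbb R^d$ and almost every choice of weights, the exact threshold is $\lceil (dn-d-1)/(d-1)\rceil$. These are the edge counts of the smallest parallel rigid graphs. Below the threshold, the whole reproducing kernel Hilbert space satisfies one linear partial differential equation. Finally, degree $5n-7$ suffices in every dimension for all standardized non-collinear distributions with at most $n$ atoms.

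## 1 Introduction

When the inputs of a learning problem are probability distributions, they usually arrive in discrete form, as bags of descriptors, sets of landmarks or histograms. Kolouri, Zou and Rohde [9] proposed two families of kernels for distributions, one Gaussian and one polynomial. Both are built on an explicit Hilbert space embedding of the Sliced Wasserstein distance. A basic question about any kernel is whether it is *universal*, meaning that its functions approximate every continuous target on compact sets.

For the Gaussian family the answer is known. Meunier et al. [11] extended the embedding to discrete measures and deduced universality from a theorem of Christmann and Steinwart [5]. Ziegel et al. [16] treated Gaussian kernels on a whole separable Hilbert space. For persistence diagrams, Carrière et al. [4] obtained a universal kernel by exponentiation. These arguments use polynomials of unbounded degree in the embedding. A separate line of work shows that sorted projections determine a point cloud [1, 2, 6]. This yields universality after an unrestricted nonlinear readout, but gives no bound on the degree of that readout. The closest precedent in spirit is the preprint [17], which studies sharp interaction thresholds for different transport kernels, designed for time series. To our knowledge, the universality of the polynomial family of [9] has not been examined.

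Here we ask whether one fixed degree can suffice, and which degree is needed. After the mean and the total variance are normalized, the answers are as follows, for $n\ge3$ and $d\ge2$.

| Inputs | Least universal degree |
|---|---|
| $n$ equally weighted points in $\mathbb R^2$, no three collinear | exactly $2n-3$ |
| $n$ points in general position in $\mathbb R^d$, fixed weights with distinct subset sums | exactly $\lceil\frac{dn-d-1}{d-1}\rceil$ |
| $n$ points near a generic configuration in $\mathbb R^d$, any fixed weights | exactly $\lceil\frac{dn-d-1}{d-1}\rceil$ |
| $n$ equally weighted points in $\mathbb R^d$, not all on a line | between $2n-3$ and $4n-6$ |
| at most $n$ points in $\mathbb R^d$, not all on a line, variable weights | between $2n-3$ and $5n-7$ |

The reason is that the embedding is not smooth: its corners record the directions of the segments between atoms. Each factor of a polynomial can select one such direction, and enough directions determine the configuration.

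**Paper organization.** Section 2 recalls the kernel, a dual form of universality, and parallel rigidity. Section 3 shows what linear features reveal about a discrete measure. Section 4 proves the main theorems. Section 5 applies them to kernel algorithms, and Section 6 lists what remains open.

## 2 Background

### 2.1 The Sliced Wasserstein polynomial kernel

Let $\mu$ be a probability measure on $\mathbb R^d$ with finite second moment. Write $Q_\mu(\theta,\cdot)$ for the quantile function of its image under $x\mapsto\theta\cdot x$. Then $Q_\mu$ lies in $\mathcal V=L^2(\mathbb S^{d-1}\times(0,1))$, and $SW(\mu,\nu)=\|Q_\mu-Q_\nu\|$ [11]. The substitution $t=Q_\sigma(\theta,u)$ identifies the feature map $\phi_\sigma(\mu)$ of [9], for a template $\sigma$, with $Q_\mu-Q_\sigma$.

**Definition 1.** The Sliced Wasserstein polynomial kernel of degree $m$ is
$$K_m(\mu,\nu)=\big(1+\langle Q_\mu-Q_\sigma,\;Q_\nu-Q_\sigma\rangle\big)^m .$$

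Two restrictions on the inputs are unavoidable. The map $x\mapsto cx+b$ with $c>0$ changes $Q_\mu$ into $cQ_\mu+b\cdot\theta$, so $K_m$ has finite rank on the translates and dilates of a measure. Likewise, for $n$ equally weighted points on a fixed line, $Q_\mu$ is linear in the sorted coordinates, and the rank is again finite.

**Definition 2.** A measure is *standardized* if $\int x\,d\mu=0$ and $\int|x|^2d\mu=1$. Fix $n\ge3$ and $d\ge2$.

- $\mathcal S_n$ is the set of standardized probability measures with at most $n$ support points, not all on a line.
- For positive weights $p=(p_1,\dots,p_n)$ summing to one, $\mathcal S(p)\subset\mathcal S_n$ consists of the measures $\mu_x=\sum p_i\delta_{x_i}$ with distinct $x_i$.
- $\mathcal G(p)\subset\mathcal S(p)$ consists of those in *general position*: any $d+1$ or fewer of the $x_i$ are affinely independent.

We write $\bar p=(1/n,\dots,1/n)$.

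With the metric $SW$ these spaces are $\sigma$-compact, and atoms can be enumerated in a Borel manner. For fixed $p$, the standardized configurations $x$ form a sphere of dimension
$$N=dn-d-1 .$$
Near a configuration of distinct non-collinear points, $x\mapsto\mu_x$ is a homeomorphism onto an open subset of $\mathcal S(p)$. We set
$$m_*=\Big\lceil\frac N{d-1}\Big\rceil=n-1+\Big\lceil\frac{n-2}{d-1}\Big\rceil ,$$
so that $m_*=2n-3$ when $d=2$.

### 2.2 Universality and null measures

**Definition 3.** A finite signed measure $\Lambda$ on $\mathcal S_n$ is *$m$-null* if $\iint K_m\,d\Lambda\,d\Lambda=0$. The kernel is *integrally strictly positive definite* (ISPD) on $X\subset\mathcal S_n$ if no nonzero $m$-null measure is concentrated on $X$. It is *universal* on $X$ if its reproducing kernel Hilbert space $\mathcal H_m$ is dense in $C(Z)$ for every compact $Z\subset X$.

The $m$-null measures are exactly those that annihilate $\mathcal H_m$. By the Hahn–Banach and Riesz theorems, universality means that no nonzero $m$-null measure has compact support in $X$. In particular, ISPD implies universal. Moreover,
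$$\iint K_m\,d\Lambda\,d\Lambda=\sum_{j=0}^m\binom mj\Big\|\int(Q_\mu-Q_\sigma)^{\otimes j}\,d\Lambda(\mu)\Big\|^2 .$$
Expanding the tensor powers shows that $\Lambda$ is $m$-null if and only if
$$\int\prod_{a=1}^j\langle w_a,Q_\mu\rangle\,d\Lambda(\mu)=0\qquad\text{for all }0\le j\le m\text{ and }w_a\in\mathcal V. \tag{1}$$
Thus the template plays no role.

The homogeneous kernel $\langle\phi_\sigma(\mu),\phi_\sigma(\nu)\rangle^m$ of [9] has the same null measures on $\mathcal S(p)$ when $\sigma$ has a density. Indeed, each $Q_\mu(\theta,\cdot)$ is constant between consecutive subset sums of $p$, whereas $Q_\sigma(\theta,\cdot)$ is not. Hence some $w\in\mathcal V$ satisfies $\langle w,Q_\mu-Q_\sigma\rangle=1$ throughout $\mathcal S(p)$. All our fixed-weight results therefore apply to both versions of the kernel.

### 2.3 Parallel rigidity

We need two known facts about parallel drawings [14]. The count $m_*$ is the size of a smallest generically parallel rigid (or bearing rigid) graph, as determined by Trinh et al. [13]. We include the short proofs of the facts we use.

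Split $\{3,\dots,n\}$ into $\lceil (n-2)/(d-1)\rceil$ consecutive groups of at most $d-1$ vertices. Let $G$ consist of the edge $\{1,2\}$ and, for each group, a path from $2$ to $1$ through that group in increasing order. Then $G$ has $m_*$ edges.

**Lemma 1.** Let $x,y\in(\mathbb R^d)^n$, with the $x_i$ distinct. Each of the following implies $y_i=cx_i+b$ for some $c\in\mathbb R$ and $b\in\mathbb R^d$.

(a) $x$ is not collinear, and $y_i-y_j\in\mathbb R(x_i-x_j)$ for all $i,j$.

(b) $x$ is in general position, and $y_i-y_j\in\mathbb R(x_i-x_j)$ for all edges of $G$.

*Proof.* Around a cycle of affinely independent points, the only linear relation among the edge vectors, up to scale, is that they sum to zero. So the proportionality factors agree around such a cycle. This proves (b), since the cycles defining $G$ share an edge.

For (a), subtract $cx+b$ so that $y$ vanishes on a non-collinear triple. Any other $x_l$ is joined to this triple in at least two different directions, which forces $y_l=0$. ∎

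## 3 Linear Features of Discrete Measures

### 3.1 Directions, breakpoints and ties

**Definition 4.** Let $X\subset\mathcal S_n$ be Borel. The *features* on $X$ form the smallest vector space that contains the functions $\mu\mapsto\langle w,Q_\mu\rangle$ and is closed under uniformly bounded pointwise limits of sequences.

A *measure-valued feature* assigns to each $\mu\in X$ a finitely supported nonnegative measure $A_\mu$ on a compact metric space. We require the masses to be uniformly bounded, and $\mu\mapsto\int\psi\,dA_\mu$ to be a feature for every bounded Borel $\psi$.

By the monotone class theorem, it suffices to check the last condition for $\psi$ in a uniformly dense set of continuous functions. By (1) and dominated convergence, applied one factor at a time, an $m$-null measure on $X$ annihilates every product of at most $m$ features.

For standardized $\mu$ we have $\|Q_\mu(\theta,\cdot)-Q_\mu(\theta',\cdot)\|_2\le|\theta-\theta'|$. Averaging over shrinking caps therefore shows that $\int_0^1w(u)Q_\mu(\theta,u)\,du$ is a feature for each fixed $\theta$ and each $w\in L^2(0,1)$.

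Write $[v]$ for the line spanned by $v$, viewed as a point of projective space.

**Lemma 2.** For $\mu=\sum p_i\delta_{x_i}\in\mathcal S_n$, the following are measure-valued features.

(a) *Directions:* $D_\mu=\sum_{i<j}p_ip_j|x_i-x_j|\,\delta_{[x_i-x_j]}$.

(b) *Breakpoints:* for fixed $\theta$, the measure $B_\mu=u(1-u)\,d_uQ_\mu(\theta,u)$ on $[0,1]$.

(c) *Ties:* for fixed $u\in(0,1)$ and orthonormal $e_1,e_2$, the measure $T^u_\mu=-(h''+h)$ on $\mathbb R/2\pi\mathbb Z$, where
$$\theta_\alpha=\cos\alpha\,e_1+\sin\alpha\,e_2,\qquad h(\alpha)=\int_0^uQ_\mu(\theta_\alpha,v)\,dv .$$

In (c), suppose that the atoms have distinct projections to the plane of $e_1,e_2$, that $\theta_\alpha\cdot x_{\pi(i)}$ is nondecreasing in $i$, and that $u=p_{\pi(1)}+\dots+p_{\pi(k)}$. Then
$$T^u_\mu(\{\alpha\})>0\iff\theta_\alpha\cdot x_{\pi(k)}=\theta_\alpha\cdot x_{\pi(k+1)} . \tag{2}$$

*Proof.* (a) The classical formula for Gini's mean difference gives
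$$\int_0^1(2u-1)Q_\mu(\theta,u)\,du=\sum_{i<j}p_ip_j|\theta\cdot(x_i-x_j)| .$$
So $\int\psi\,dD_\mu$ is a feature whenever $\psi([v])=\int g(\theta)|\theta\cdot v|\,d\theta$ for unit $v$, with $g$ continuous. Aleksandrov's theorem [12, §3.5] states that an even signed measure $\rho$ on the sphere is zero if $\int|\theta\cdot v|\,d\rho(v)=0$ for all $\theta$. Hence these $\psi$ are uniformly dense. The mass of $D_\mu$ is at most $1$.

(b) For $\psi\in C^1[0,1]$ we have $\int\psi\,dB_\mu=-\int(u(1-u)\psi)'\,Q_\mu(\theta,u)\,du$. The mass is at most $1$.

(c) We have
$$h(\alpha)=\min\Big\{\theta_\alpha\cdot\sum_i c_ix_i:\ 0\le c_i\le p_i,\ \sum_i c_i=u\Big\}.$$
This is a minimum of finitely many solutions of $h''+h=0$. So $T^u_\mu$ is a finite sum of positive point masses, located at the downward jumps of $h'$. For smooth $\psi$, the integral $\int\psi\,dT^u_\mu=-\int(\psi''+\psi)h$ is a feature. The mass is at most $2\pi$.

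A jump occurs at $\alpha$ exactly when two minimizers give sums $\sum c_ix_i$ with different projections to the plane. If the equality in (2) fails, the minimizer is unique. If it holds, moving a little mass from $\pi(k)$ to $\pi(k+1)$ produces two such minimizers. ∎

### 3.2 Conditioning a null measure

The next lemma fixes one atom of a measure-valued feature at the cost of one degree.

**Lemma 3.** Let $m\ge1$, and let $\Lambda\ne0$ be $m$-null and concentrated on $X$. Let $A$ be a measure-valued feature on $X$, and let $E$ be a finite set, possibly empty. Then one of the following holds.

(i) $\operatorname{supp}A_\mu\subset E$ for $|\Lambda|$-almost every $\mu$.

(ii) For some $\tau\notin E$, a nonzero $(m-1)$-null measure is concentrated on $\{\mu\in X:A_\mu(\{\tau\})>0\}$.

*Proof.* Put $\Gamma(d\mu,d\tau)=1_{\tau\notin E}\,A_\mu(d\tau)\,|\Lambda|(d\mu)$. If $\Gamma=0$, then (i) holds. Otherwise, disintegrate $\Gamma$ over its second marginal $\rho$ into probability measures $\Gamma_\tau$ on $X$. For $\rho$-almost every $\tau$, we have $\tau\notin E$ and $\Gamma_\tau$ is concentrated on the set in (ii).

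Write $\Lambda=\varepsilon|\Lambda|$ with a Borel sign $\varepsilon=\pm1$. The measure $\Lambda_\tau=\varepsilon\Gamma_\tau$ has total variation one. If $F$ is a product as in (1) with at most $m-1$ factors, then for every Borel set $I$,
$$\int_I\Big(\int F\,d\Lambda_\tau\Big)\rho(d\tau)=\int F(\mu)\,A_\mu(I\setminus E)\,d\Lambda(\mu)=0 .$$
Thus $\int F\,d\Lambda_\tau=0$ for almost every $\tau$. Letting the $w_a$ range over a countable dense subset of $\mathcal V$ shows that almost every $\Lambda_\tau$ is $(m-1)$-null. ∎

### 3.3 The angular sweep

Let $y$ be a set of $n$ distinct points in the plane. We call $(\alpha,k)$ an *event* of $y$ if the $k$-th and $(k+1)$-th smallest of the numbers $\theta_\alpha\cdot y_i$ coincide. We label the points in increasing order of $\theta_\alpha\cdot y_i$ for small negative $\alpha$.

The events form the circular sequence of Goodman and Pollack [8]. The same sweep is used in [4] to compute sliced distances. We show that some member of a family can be singled out by few events, which form a teaching set in the sense of [7].

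**Lemma 4.** Let $Z$ be a nonempty family of non-collinear $n$-point sets in the plane, no two of which are related by $y=cx+b$ with $c>0$. Suppose that $Z$ is finite, or that $Z$ is compact and no member has three collinear points.

Then there are $r\le2n-3$ pairs $(\alpha_a,k_a)$ with the properties below. Here $Z_0=Z$, and $Z_a$ is the set of members of $Z_{a-1}$ having the event $(\alpha_a,k_a)$.

(i) $Z_r$ has exactly one member.

(ii) For each $a$, a single permutation $\pi_a$ makes $\theta_{\alpha_a}\cdot y_{\pi_a(i)}$ nondecreasing in $i$ for all $y\in Z_{a-1}$.

(iii) The linear forms $\lambda_a(y)=\theta_{\alpha_a}\cdot(y_{\pi_a(k_a+1)}-y_{\pi_a(k_a)})$ on $(\mathbb R^2)^n$ are linearly independent.

*Proof.* As the angle passes $\alpha$, each block of tied points reverses its order, and the events at $\alpha$ specify the ranks of these blocks. Consequently the events with angle in $[0,\alpha)$ determine the labelled order just before $\alpha$.

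Suppose that a nonempty compact $Z_{a-1}$ has been constructed. Call an event with angle in $[0,\pi]$ *disputed* if it belongs to some, but not all, members of $Z_{a-1}$.

If nothing is disputed, each labelled pair of points ties at the same angle in every member. By Lemma 1(a), any two members satisfy $y=cx+b$. Their initial orders agree, so $c>0$. Hence $Z_{a-1}$ has one member, and we stop.

Otherwise, we claim that there is a disputed event of least angle. This is clear when $Z$ is finite. In the compact case, there is $\delta>0$ such that two distinct events of one member with the same rank $k$ differ in angle by at least $\delta$. If not, a limiting member would have two different pairs tied at the same angle and at the value of rank $k$. That would give three collinear points. The set of all events of members of $Z_{a-1}$ with angle in $[0,\pi]$ is compact. By the choice of $\delta$, the finitely many common events are isolated in it. So the disputed events form a compact set, which proves the claim.

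Let $(\alpha_a,k_a)$ be a disputed event of least angle. All members have the same earlier events, so they share an order $\pi_a$ just before $\alpha_a$. This gives (ii), and $Z_a=\{y\in Z_{a-1}:\lambda_a(y)=0\}$. The set $Z_a$ is nonempty, and it is compact because having a given event is a closed condition.

The forms $\lambda_1,\dots,\lambda_{a-1}$ vanish on $Z_{a-1}$, while $\lambda_a$ does not. This gives (iii). Finally, $\lambda_1,\dots,\lambda_a$ vanish on the three-dimensional space $\{cx+b\}$ for any $x\in Z_a$. Hence $a\le2n-3$, and the construction stops. ∎

## 4 Universality Thresholds

### 4.1 The lower bound

We first construct a differential equation satisfied by all products of low degree. The argument combines Bernstein's continuation in an exponent [3] with elimination by dimension counting, as in Zeilberger [15].

**Lemma 5.** Let $g\ge0$ and $f_1,\dots,f_R$ be real polynomials in $(z,t)\in\mathbb R^N\times\mathbb R^{N'}$, where $N'<N$. There is a nonzero differential operator $P$ in $z$, with polynomial coefficients independent of $t$, such that
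$$P\big(f_i(\cdot,t)\,1_\Omega\big)=0$$
in the sense of distributions, for every $i$, every $t$, and every union $\Omega$ of connected components of $\{z:g(z,t)>0\}$.

*Proof.* For multi-indices with $|\beta|,|\gamma|\le L$, we have on $\{g>0\}$
$$z^\beta\partial_z^\gamma(f_i\,g^s)=g^{s-L}H_{\beta\gamma i}(z,t,s),$$
where $H_{\beta\gamma i}$ is a polynomial of degree $O(L)$ in $(z,t)$. There are $\binom{L+N}{N}^2\asymp L^{2N}$ vectors $(H_{\beta\gamma i})_{i\le R}$. They lie in a space of dimension $O(L^{N+N'})$ over the field $\mathbb R(s)$, so they are dependent for large $L$.

Clear denominators and cancel common powers of $s$. This gives a relation with coefficients $c_{\beta\gamma}\in\mathbb R[s]$ that do not all vanish at $s=0$. Put $P_s=\sum c_{\beta\gamma}(s)z^\beta\partial_z^\gamma$.

For $s>L+1$, the function $f_ig^s1_\Omega$ is of class $C^L$, and its derivatives up to order $L$ vanish off $\Omega$. So $P_s$ annihilates it. Thus, for every test function $\chi$,
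$$\int_\Omega f_i\,g^s\,P_s^*\chi\,dz=0\qquad(s>L+1).$$
The left side is holomorphic for $\operatorname{Re}s>0$, so it vanishes there. Letting $s\downarrow0$ proves the lemma with $P=P_0$. ∎

**Theorem 1.** If $1\le m<m_*$, then for any weights $p$, every nonempty open subset of $\mathcal S(p)$ carries a nonzero $m$-null measure with a smooth, compactly supported density. In particular, $K_m$ is not universal on any such set.

*Proof.* Use stereographic coordinates
$$x(z)=\frac{X(z)}{1+|z|^2}\quad(z\in\mathbb R^N),\qquad\theta(t_a)=\frac{\Theta(t_a)}{1+|t_a|^2}\quad(t_a\in\mathbb R^{d-1})$$
for configurations and directions. Here $X$ and $\Theta$ are polynomial maps. The parameter $t=(t_1,\dots,t_m)$ has dimension $m(d-1)<N$. Put
$$g(z,t)=\prod_{a\le m}\prod_{i<i'}\big(\Theta(t_a)\cdot(X_i(z)-X_{i'}(z))\big)^2 .$$
For each $t$ this is a nonzero polynomial in $z$. On each component of $\{g(\cdot,t)>0\}$, the order of the atoms in each direction $\theta(t_a)$ is constant.

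Fix $j\le m$ and $u_1,\dots,u_j\in(0,1)$, and let
$$F(z)=(1+|z|^2)^m\prod_{a\le j}(1+|t_a|^2)\,Q_{\mu_{x(z)}}(\theta(t_a),u_a).$$
On each component, $F$ equals one of the finitely many polynomials
$$(1+|z|^2)^{m-j}\prod_{a\le j}\Theta(t_a)\cdot X_{i_a}(z).$$
Lemma 5 gives a single operator $P\ne0$ with $PF=0$ for all $j$, $t$ and $u_1,\dots,u_j$.

Choose a small ball that $z\mapsto\mu_{x(z)}$ maps injectively into the given open set. Since $P^*$ is nonzero and has polynomial coefficients, some test function $\chi$ on this ball has $P^*\chi\ne0$. Let $\Lambda$ be the image of $(1+|z|^2)^mP^*\chi(z)\,dz$. Then $\int\prod_{a\le j}Q_\mu(\theta_a,u_a)\,d\Lambda=0$ for almost all $(\theta_a,u_a)$, and (1) follows from Fubini's theorem. ∎

**Corollary 1.** In every dimension, $K_m$ is not universal on $\mathcal S(p)$ when $m<2n-3$.

*Proof.* For $\mu$ supported on a coordinate plane, $Q_\mu(\theta,\cdot)=|\theta'|\,Q_\mu(\theta'/|\theta'|,\cdot)$, where $\theta'$ is the projection of $\theta$ to that plane. So the null measure given by Theorem 1 for $d=2$ remains null in $\mathbb R^d$. ∎

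### 4.2 Point clouds in the plane

With equal weights, a tie reveals the ranks of the two atoms but not their identities. Lemma 4 resolves this ambiguity at no extra cost in degree.

**Theorem 2.** Let $d=2$. Then $K_m$ is universal on $\mathcal G(\bar p)$ if and only if $m\ge2n-3$.

*Proof.* Necessity follows from Theorem 1. For sufficiency, suppose that $\Lambda\ne0$ is $N$-null, where $N=2n-3$, and has compact support $Z\subset\mathcal G(\bar p)$. We identify each measure with its set of atoms. Let $x$ be the member of $Z$ singled out by Lemma 4. We show that $\Lambda$ vanishes near $x$, which is a contradiction.

Each event $(\alpha,k)$ of $x$ involves exactly one pair $\{i,j\}$ and defines, up to sign, the form $\theta_\alpha\cdot(y_i-y_j)$. Every pair occurs. By Lemma 1(a), the common kernel of all these forms is the three-dimensional space $\{cx+b\}$. We can therefore extend the list from Lemma 4 to $N$ events $(\alpha_a,k_a)$ of $x$ whose forms $\lambda_a$ are independent. Denote their pairs by $\{i_a,j_a\}$. No other member of $Z$ has all these events.

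For a configuration $y$ near $x$, let $\beta_a(y)$ be the solution near $\alpha_a$ of $\theta_\beta\cdot(y_{i_a}-y_{j_a})=0$. The differential of $\beta_a$ at $x$ is a nonzero multiple of $\lambda_a$. The tangent space to the standardized configurations at $x$ is complementary to $\{cx+b\}$. Hence $\beta=(\beta_1,\dots,\beta_N)$ is a chart on a neighborhood $U$ of $x$.

Shrink $U$, and choose short open intervals $J_a\ni\alpha_a$, so that the following holds. For $y\in U$ and $\alpha\in J_a$, the pair $\{i_a,j_a\}$ occupies ranks $k_a,k_a+1$ and ties with no other point. Then
$$T_y^{k_a/n}(I)=\tfrac1n|y_{i_a}-y_{j_a}|\,1_{\beta_a(y)\in I}\qquad(y\in U,\ I\subset J_a).$$
By compactness, we may shrink the $J_a$ further so that any $y\in Z$ with an event in every $J_a\times\{k_a\}$ lies in $U$. By (2), all Borel sets $I_a\subset J_a$ then satisfy
$$0=\int\prod_{a=1}^NT_y^{k_a/n}(I_a)\,d\Lambda(y)=\int_U1_{\beta(y)\in I_1\times\dots\times I_N}\prod_{a=1}^N\frac{|y_{i_a}-y_{j_a}|}n\,d\Lambda(y).$$
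The weight is positive and $\beta$ is a chart. So $\Lambda$ vanishes on the neighborhood $U\cap\beta^{-1}(J_1\times\dots\times J_N)$ of $x$. ∎

### 4.3 The exact threshold in any dimension

**Theorem 3.** Let $d\ge2$.

(a) If the $2^n$ subset sums of $p$ are distinct, the following are equivalent: $K_m$ is ISPD on $\mathcal G(p)$; $K_m$ is universal on $\mathcal G(p)$; $m\ge m_*$.

(b) Let $p$ be arbitrary, and let $\mu_x\in\mathcal G(p)$ have pairwise distinct directions $[x_i-x_j]$. Then $\mu_x$ has a neighborhood in $\mathcal G(p)$ on which the same equivalence holds.

*Proof.* By Theorem 1, it suffices to rule out a nonzero $m_*$-null measure.

(a) The weights identify the atoms. For nonempty $S\subset\{1,\dots,n\}$, choose $W\in C^1[0,1]$ such that $W(\sum_{i\in I}p_i)$ equals $1$ if $I$ meets $S$, and $0$ otherwise. Summing over the atoms in sorted order gives
$$\int_0^1W'(u)\,Q_{\mu_x}(\theta,u)\,du=\min_{i\in S}\theta\cdot x_i\qquad\text{for every }\theta. \tag{3}$$
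This is an instance of the Lovász extension formula [10]. A linear combination of three such identities gives $|\theta\cdot(x_i-x_j)|$. The proof of Lemma 2(a) then shows that $|x_i-x_j|\,\delta_{[x_i-x_j]}$ is a measure-valued feature on $\mathcal G(p)$ for each individual pair.

Let $1,2,\dots,s+1$ be the first cycle of $G$, so that $2\le s\le d$. Apply Lemma 3 with $E=\emptyset$ to every edge of $G$ except $\{s+1,1\}$. We obtain a nonzero $1$-null measure $\Lambda$ concentrated on configurations in which these $m_*-1$ edges have prescribed directions. In particular,
$$x_{l+1}-x_l=t_lv_l\qquad(1\le l\le s),$$
where the $v_l$ are fixed independent vectors and the $t_l$ are nonzero and bounded.

Put $z=(t_2,\dots,t_s)/t_1$. This vector determines the direction of the omitted edge. By Lemma 1(b) and standardization, $z$ and the sign of $t_1$ determine $x$.

Given $a>0$ and $b=(b_2,\dots,b_s)$, choose a vector $\theta$ with $\theta\cdot v_1=a$ and $\theta\cdot v_l=-b_l$ for $l\ge2$. By (3) and homogeneity in $\theta$, the function
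$$\theta\cdot x_2-\min_{i\in\{1,2,s+1\}}\theta\cdot x_i=\max(at_1,\;0,\;t_1\,b\cdot z)$$
is a feature, so its $\Lambda$-integral is zero. Taking the right derivative in $a$, by dominated convergence, gives
$$\int t_1\,1_{t_1>0}\,1_{b\cdot z\le a}\,d\Lambda=0 .$$

Let $\eta$ be the image of $t_11_{t_1>0}\Lambda$ under $z$. Taking $b=0$ shows that $\eta$ has total mass zero. Using $b$ and $-b$ then shows that every one-dimensional projection of $\eta$ is zero. Hence $\eta=0$ by the Cramér–Wold theorem. Since $z$ is a Borel injection on $\{t_1>0\}$, the measure $\Lambda$ vanishes there. Replacing each $v_l$ by $-v_l$ treats $\{t_1<0\}$. Thus $\Lambda=0$, a contradiction.

(b) Choose disjoint neighborhoods $V_{ij}$ of the directions $[x_i-x_j]$. Choose a small neighborhood $U$ of $x$ on which $[y_i-y_j]\in V_{ij}$ and which contains no pair $y,-y$. On $U$, the restriction of $D_{\mu_y}$ to $V_{ij}$ is a measure-valued feature whose only atom is $[y_i-y_j]$.

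Apply Lemma 3 to all $m_*$ edges of $G$. By Lemma 1(b), the result is a nonzero $0$-null measure concentrated at one point. This is impossible, because a $0$-null measure has total mass zero. ∎

### 4.4 Arbitrary discrete distributions

We now drop general position and allow the weights to vary. The resulting bounds do not depend on the dimension.

**Theorem 4.** For every $d\ge2$, the kernel $K_m$ is ISPD on $\mathcal S_n$ if $m\ge5n-7$, and on $\mathcal S(\bar p)$ if $m\ge4n-6$.

*Proof.* Suppose that $\Lambda\neq0$ is $m$-null. By Fubini's theorem, there is a unit vector $e_1$ such that $|\Lambda|$-almost every $\mu$ has atoms with distinct heights $e_1\cdot x_i$. We restrict to these measures and label their atoms by increasing height.

*Step 1: fixing the weights costs at most $n-1$ degrees.* For $\theta=e_1$, the support of $B_\mu$ is the set of proper partial sums of the weights. It has at most $n-1$ points. Apply Lemma 3 repeatedly to $B$, taking for $E$ the set of points $\tau$ found so far. After at most $n-1$ occurrences of alternative (ii), alternative (i) holds. Then $\operatorname{supp}B_\mu=E$ almost everywhere, so the number of atoms and the labelled weights are fixed.

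This step is unnecessary on $\mathcal S(\bar p)$. In both cases we now have a nonzero $(4n-6)$-null measure. If there are fewer than $n$ atoms, we decrease $n$ accordingly.

*Step 2: reaching a finite support costs at most $2n-3$ degrees.* Say that a subspace has *depth $j$* if it is the last term of a chain
$$(\mathbb R^d)^n=Y_0\supsetneq Y_1\supsetneq\dots\supsetneq Y_j,\qquad Y_a=\{y\in Y_{a-1}:y_{i_a}-y_{i'_a}\in\tau_a\},$$
where each $\tau_a$ is a line through the origin. We claim that $j\le2n-3$ whenever $Y_j$ contains a configuration $x$ of distinct points.

Assume $j\ge1$, and add the edges $\{i_a,i'_a\}$ one at a time to the empty graph. Suppose that $f\le n-1$ of them join different components. Each of these lowers the dimension by exactly $d-1$, because components can be translated independently. Every other edge lowers it by at least one. The space $Y_j$ contains all configurations that are constant on components, and also $x$, which is not one of them. Therefore
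$$d(n-f)+1\le\dim Y_j\le dn-(d-1)f-(j-f).$$
This gives $j\le2f-1\le2n-3$, as claimed.

Suppose now that the current measure is concentrated on finitely many subspaces of depth $j$, starting with $j=0$. Discard those that contain no configuration of distinct points. For each remaining $Y$ and each pair $i\ne i'$, the space $\{y_i-y_{i'}:y\in Y\}$ is nonzero. Let $E$ be the finite set of these spaces that are lines, and apply Lemma 3 to $D$.

In alternative (ii), the new measure is concentrated on the subspaces $\{y\in Y:y_i-y_{i'}\in\tau\}$. These have depth $j+1$, since $\tau\notin E$. By the claim, this happens at most $2n-3$ times.

When alternative (i) occurs, all directions $[x_i-x_{i'}]$ lie in $E$. By Lemma 1(a), each assignment of directions to pairs is realized by at most two standardized non-collinear configurations. We have thus obtained a nonzero $(2n-3)$-null measure $\Lambda'$ with finite support $Z$.

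*Step 3: isolating one configuration costs at most $2n-3$ degrees.* Choose a unit vector $e_2\perp e_1$ such that the projections of the members of $Z$ to the plane of $e_1,e_2$ satisfy the hypotheses of Lemma 4. Only finitely many proper subspaces of $e_1^\perp$ must be avoided, for the following two reasons.

- The projection of $x$ is collinear exactly when $(e_2\cdot x_i)_i$ is a multiple of $(e_1\cdot x_i)_i$. This cannot hold for all $e_2$, because $x$ is not collinear.
- If the projection of $y$ is $c>0$ times that of $x$, then the heights determine $c$, and $e_2\cdot(y_i-cx_i)=0$ for all $i$. If this held for all $e_2$, we would have $y=cx$, and hence $y=x$.

Apply Lemma 4 to the projections. Put $u_a=p_{\pi_a(1)}+\dots+p_{\pi_a(k_a)}$, and consider the features $\ell_a(\mu)=T^{u_a}_\mu(\{\alpha_a\})$. By (2) and Lemma 4(ii), a member of $Z_{a-1}$ has $\ell_a\ne0$ exactly when it lies in $Z_a$. So $\ell_1\cdots\ell_r$ is nonzero at exactly one point of $Z$, and its $\Lambda'$-integral is nonzero. Since $r\le2n-3$, this is a contradiction. ∎

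Step 3 alone, with $e_1$ chosen generically, proves the following.

**Corollary 2.** If $m\ge2n-3$, then in every dimension the Gram matrix of $K_m$ on any finite subset of $\mathcal S(\bar p)$ is invertible, however large that subset is.

## 5 Consequences for Kernel-Based Algorithms

### 5.1 Kernel PCA and two-sample tests

Let $\mathbb P$ be a distribution of inputs. Assume that it is concentrated on a set where $K_m$ is ISPD, or that it has compact support in a set where $K_m$ is universal. If $f\in L^2(\mathbb P)$ is orthogonal to $\mathcal H_m$, then $f\,d\mathbb P$ is $m$-null, so $f=0$. Thus $\mathcal H_m$ is dense in $L^2(\mathbb P)$. Equivalently, the eigenfunctions of uncentered population kernel PCA with positive eigenvalues form a complete basis. The maximum mean discrepancy also distinguishes any two such distributions on the same set.

Below the threshold, the normalized positive and negative parts of the measure in Theorem 1 are mutually singular, yet their discrepancy is zero.

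### 5.2 Kernel SVM

**Corollary 3.** Under the assumptions of Section 5.1, for any binary labels, the infimum of the hinge risk over $\mathcal H_m$ equals its infimum over all measurable functions. If instead $1\le m<m_*$, every nonempty open subset of $\mathcal S(p)$ supports a noise-free classification problem on which no $f\in\mathcal H_m$ has smaller hinge risk than $f=0$.

*Proof.* The hinge loss is Lipschitz and its risk has a bounded minimizer, so the first statement follows from density. For the second, take $\Lambda$ from Theorem 1 with total variation one. Draw $\mu$ from $|\Lambda|$ and give it the label $y=d\Lambda/d|\Lambda|$. Then every $f\in\mathcal H_m$ satisfies
$$\mathbb E\max(0,1-yf(\mu))\ge1-\int f\,d\Lambda=1 ,$$
which is the risk of $f=0$. ∎

## 6 Discussion

On standardized non-collinear distributions with at most $n$ atoms, a Sliced Wasserstein polynomial kernel of degree linear in $n$ has the universality previously known for the Gaussian kernel, and linear degree is necessary. For planar point clouds in general position, and for generic weights in general position in any dimension, the least universal degree is exactly the parallel rigidity count.

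We have not determined the exact degree on $\mathcal S(\bar p)$ or $\mathcal S_n$, nor on all of $\mathcal G(\bar p)$ when $d\ge3$. Our results also give no approximation rates. They concern the kernel integrated over all directions, since finitely many directions give a kernel of finite rank on $\mathcal S(p)$. It would be useful to know how many directions, and how large a norm in $\mathcal H_m$, a given accuracy requires at the threshold degree.

## References

[1] T. Amir and N. Dym. Fourier Sliced-Wasserstein embedding for multisets and measures. arXiv:2405.16519.

[2] R. Balan, N. Haghani and M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546.

[3] I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. *Functional Analysis and Its Applications* 6, 1972.

[4] M. Carrière, M. Cuturi and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. *ICML*, 2017.

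[5] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. *NIPS*, 2010.

[6] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

[7] S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences* 50, 1995.

[8] J. E. Goodman and R. Pollack. On the combinatorial classification of nondegenerate configurations in the plane. *Journal of Combinatorial Theory, Series A* 29, 1980.

[9] S. Kolouri, Y. Zou and G. K. Rohde. Sliced Wasserstein kernels for probability distributions. *CVPR*, 2016. arXiv:1511.03198.

[10] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

[11] D. Meunier, M. Pontil and C. Ciliberto. Distribution regression with Sliced Wasserstein kernels. *ICML*, 2022.

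[12] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

[13] M. H. Trinh, Q. V. Tran and H.-S. Ahn. Minimal and redundant bearing rigidity: conditions and applications. *IEEE Transactions on Automatic Control* 65, 2020.

[14] W. Whiteley. Some matroids from discrete applied geometry. *Contemporary Mathematics* 197, 1996.

[15] D. Zeilberger. A holonomic systems approach to special functions identities. *Journal of Computational and Applied Mathematics* 32, 1990.

[16] J. Ziegel, D. Ginsbourger and L. Dümbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588.

[17] *Algorithmic optimal transport for time series and dynamical systems: sharp interaction thresholds, predictive kernels, and sampling limits.* arXiv:2612.32583, 2026.
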